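\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newcommand{\D}{\Diamond}
\newcommand{\GrK}{\mathbf{GrK}}
\newcommand{\fl}[1]{\lfloor #1\rfloor_S}
\newcommand{\sd}{\mathbin{\triangle}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exam}[thm]{Example}

\title{The length of axioms for graded modal logic with few grades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every axiomatization, over monotonic modal logic, of the single modality `at least $n$ successors' has an axiom with $2^{(1-o(1))\sqrt n}$ distinct modal subformulas or more. Finitely many axioms, each of length $2^{O(\sqrt n)}$, suffice. We also determine how much auxiliary grades help. For the best choice of at most $m\le n$ grades with largest grade $n$, the least possible length of the longest axiom is exponential in $\sqrt{n/m}$, up to powers of $\log n$ in the exponent. In particular, axioms of polynomial length require $\Omega(n/\log^6 n)$ grades.
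\end{abstract}

\section{Introduction}

In graded modal logic the formula $\D_n\varphi$ says that $\varphi$ holds at $n$ or more successors of the current state. The minimal such logic, $\GrK$, has a handful of short axiom schemas \cite{fine,decaro}. They can be short because they mix grades: one of them says that disjoint sets with $i$ and $j$ elements have a union with $i+j$ elements.

Chen, van Ditmarsch, Greco and Tzimoulis \cite{chen} presented $\GrK$ as a monotonic modal logic and gave it a neighbourhood semantics. They asked for a monotonic axiomatization of one modality $\D_n$ on its own, and proposed two short principles that it must contain. Panettiere and Tzimoulis \cite{pt} compared the logics of different single grades, axiomatized the cases $n=2$ and $n=3$, and gave a method that generates an axiomatization for each $n$. One would like a family of short schemas, as for $\GrK$. To our knowledge, no superpolynomial lower bound on the length of such axioms was known.

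The neighbourhoods of $\D_n$ form a threshold function, or weighted voting game \cite{tz}, with integer weights and quota $n$. Sets of examples which show that a function lies outside a class are known in learning theory as certificates \cite{heg,hprw}. Abasi, Abdi and Bshouty \cite{aab} learn threshold functions of $N$ variables with weights in $\{0,\dots,t\}$ from $N^{O(t)}$ queries. In our setting $t=n$, so that exponent is linear in $n$. Doignon's theorem \cite{doignon}, by which an infeasible system of linear inequalities in $N$ integer unknowns has an infeasible subsystem of size at most $2^N$, also gives an exponent at least linear in $n$ here.

In this paper we show that the right exponent is $\sqrt n$, and we find how it changes when other grades are admitted. Let $S$ be a set of grades with largest element $n$. In Section~\ref{sec:width} we show that a combinatorial number $h(S)$ equals, up to a factor polynomial in $n$, the least possible length of the longest axiom in an axiomatization of the $S$-fragment of $\GrK$. The lower bound persists if we allow further rules that preserve truth in models, provided that we measure them too. In Sections~\ref{sec:lower} and~\ref{sec:upper} we prove
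\[
2^{(1-o(1))\sqrt n}\ \le\ h(\{n\})\ \le\ 2^{O(\sqrt n)}.
\]
For instance, the logic of $\D_{10000}$ needs an axiom with at least $2^{100}$ modal subformulas. In Section~\ref{sec:aux} we prove, for $1\le m\le n$ and absolute constants $c,C>0$,
\[
\exp\big(c\sqrt{n/m}\,/\log^{2}n\big)\ \le\ \min_{|S|\le m,\ \max S=n}h(S)\ \le\ \exp\big(C\sqrt{n/m}\,\log^{3/2}n\big).
\]
So the interaction of many grades is essential to the short axioms of $\GrK$. Our upper bounds concern the length of each axiom, not the number of axioms.

\section{Preliminaries}

Throughout, $S$ is a finite set of positive integers with $n=\max S\ge2$. Logarithms $\log$ are to base $2$, and implicit constants are absolute unless stated otherwise. We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X\setminus\{x\}$. The \emph{distance} between sets $X$ and $Y$ is $|X\sd Y|$.

We use Hoeffding's inequality \cite{hoeffding}: if $\xi$ is a sum of $l$ independent random variables, each with values in an interval of length $1$, and $a>0$, then each of the events $\xi\ge \mathbb E\xi+a$ and $\xi\le\mathbb E\xi-a$ has probability at most $e^{-2a^2/l}$.

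\subsection{Graded modal logic with restricted grades}

\noindent{\bf Language.}\ \ The formulas of $\mathcal L_S$ are
\[
\varphi::=p\mid\neg\varphi\mid(\varphi\lor\varphi)\mid\D_s\varphi\qquad(s\in S).
\]
The \emph{length} of $\varphi$ is its number of occurrences of letters, connectives and modalities. Its \emph{width} is the number of distinct $\psi$ such that some $\D_s\psi$ is a subformula of $\varphi$. Width is at most length, even if equal subformulas are written only once.

\medskip
\noindent{\bf Kripke and graded semantics.}\ \ In a Kripke model, $\D_s\varphi$ holds at a state with at least $s$ successors satisfying $\varphi$. Denote by $\GrK_S$ the set of $\mathcal L_S$-formulas valid in all Kripke frames. A finite \emph{graded model} is a triple $(W,\sigma,V)$ with $W$ finite, $\sigma:W\times W\to\mathbb N$ and $V$ a valuation. There $\D_s\varphi$ holds at $x$ if $\sum_{y\Vdash\varphi}\sigma(x,y)\ge s$. Define a Kripke model on $W\times\mathbb N$ by copying the valuation and putting $(x,i)R(y,j)$ iff $j<\sigma(x,y)$. Then $x$ and $(x,i)$ satisfy the same formulas.

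\medskip
\noindent{\bf Neighbourhood semantics.}\ \ A \emph{monotonic neighbourhood frame} $(W,\{\nu_s\}_{s\in S})$ assigns to each state $x$ families $\nu_s(x)\subseteq\mathcal P(W)$ closed under supersets. Under a valuation, $\D_s\varphi$ holds at $x$ if the truth set of $\varphi$ belongs to $\nu_s(x)$.

\medskip
\noindent{\bf Axiomatization.}\ \ For $\Delta\subseteq\mathcal L_S$, let $\mathbf M_S+\Delta$ be the least set that contains $\Delta$ and the tautologies and is closed under modus ponens, uniform substitution and
\[
(RM_s)\quad\text{from }\varphi\to\psi\text{ infer }\D_s\varphi\to\D_s\psi\qquad(s\in S).
\]
These rules preserve validity in every monotonic neighbourhood frame. We call $\Delta$ an \emph{axiomatization} of $\GrK_S$ if $\mathbf M_S+\Delta=\GrK_S$.

A further rule $\varphi_1,\dots,\varphi_l/\varphi_0$ in $\mathcal L_S$ is used through its substitution instances. It is \emph{sound} if $\varphi_0$ holds everywhere in each Kripke model in which the premises hold everywhere. Its width is that of $\varphi_0\lor\dots\lor\varphi_l$.

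\subsection{Tables and weightings}

A table records the neighbourhoods of one state. For a real $a\ge0$, let $\fl a$ be the largest element of $S\cup\{0\}$ that is at most $a$.

\begin{defn}
A \emph{table} on a finite set $P$ of \emph{points} is a monotone function $f:\mathcal P(P)\to S\cup\{0\}$ with $f(\emptyset)=0$. A \emph{weighting} is a function $w:P\to\{0,\dots,n\}$, and $w(X)=\sum_{x\in X}w(x)$. It \emph{passes} a set $X$ if $\fl{w(X)}=f(X)$, and it passes a family if it passes every member. It \emph{represents} $f$ if it passes $\mathcal P(P)$. An \emph{obstruction} is a family that no weighting passes.

Denote by $h(S)$ the supremum, over all tables that are not representable, of the least size of an obstruction.
\end{defn}

\begin{exam}\label{ex:basic}
Let $|P|=n+1$, $f(P)=n$ and $f(X)=0$ otherwise. In a representation every point would have positive weight, so $n$ points would already reach $n$. Hence $f$ is not representable. A single set is never an obstruction, so $h(S)\ge2$ for all $S$.

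For $S=\{1,\dots,n\}$ we have $h(S)\le3$. Indeed, given a table $f$ that is not representable, take a minimal $X$ not passed by the weighting $x\mapsto f(\{x\})$, and take $x\in X$. Then $f(X)\ne\min(n,f(X-x)+f(\{x\}))$, so $\{X,X-x,\{x\}\}$ is an obstruction.
\end{exam}

The following notions are standard for voting games \cite{tz}. Write $x\prec y$ if $f(Z+x)<f(Z+y)$ for some $Z\subseteq P\setminus\{x,y\}$, called a \emph{witness}. A weighting that passes these two sets has $w(x)<w(y)$. Two points are \emph{equivalent} if transposing them preserves $f$, that is, if neither $x\prec y$ nor $y\prec x$. The equivalence classes are called \emph{classes}. The \emph{profile} of $X$ lists the numbers $|X\cap C|$ for all classes $C$. It determines $f(X)$.

\begin{lem}[Medians]\label{lem:median}
Let $w$ represent $f$. Let $C_1,\dots,C_l$ be disjoint sets, each contained in a class, with $|C_i|\ge2r_i-1\ge1$. Obtain $\bar w$ from $w$ by giving all points of $C_i$ the $r_i$-th smallest weight in $C_i$, for each $i$. Then $\bar w$ passes every $X$ with $|X\cap C_i|\le r_i$ for all $i$.
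\end{lem}

\begin{proof}
Replace each $X\cap C_i$ by the same number of lightest points of $C_i$ to get $X^-$, and of heaviest points to get $X^+$. Then $w(X^-)\le\bar w(X)\le w(X^+)$ and $f(X^-)=f(X)=f(X^+)$.
\end{proof}

\begin{lem}[Exchanges]\label{lem:exchange}
Let $B$ and $X$ have the same profile, let $w$ be a weighting and let $\delta\ge1$ be an integer. If $w(X)\le w(B)-\delta$, then some $X'$ of that profile satisfies $w(X')\le w(B)-\delta$, $B\sd X'\subseteq B\sd X$ and $|B\sd X'|\le2\delta$. The same holds with `$\ge w(B)+\delta$' in both places.
\end{lem}

\begin{proof}
Match $B\setminus X$ with $X\setminus B$ within classes. Starting from $B$, perform only those exchanges that lower the weight, and stop after $\delta$ of them if there are that many. Each lowers the weight by at least $1$, and all together lower it to at most $w(X)$. The other claim is symmetric.
\end{proof}

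\section{The width of axioms is the size of obstructions}\label{sec:width}

We first bound the number of points that matter. Disjoint non-empty sets $B_1,\dots,B_l\subseteq P$ define a \emph{minor} of $f$, namely the table $g(X)=f(\bigcup_{j\in X}B_j)$ on $\{1,\dots,l\}$. Restrictions to subsets of $P$ are minors. An obstruction for $g$ yields one of the same size for $f$, because a weighting $w$ of $P$ induces the weighting $j\mapsto\min(n,w(B_j))$.

A table is \emph{critical} if it is not representable but all its minors with fewer points are. Every table that is not representable has a critical minor, so only critical tables matter for $h(S)$.

\begin{lem}\label{lem:critical}
Let $f$ be a critical table on $P$.
\begin{itemize}
\item[(1)] For each $x\in P$ there is a $Z$ with $f(Z)<f(Z+x)$, again called a witness.
\item[(2)] If $C$ is a class, $Y\subseteq C$ and $|Y|\le|C|/2$, then $f(Y)<n$.
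\item[(3)] $|P|\le(n+1)^3$. In particular, $h(S)$ is finite.
\end{itemize}
\end{lem}

\begin{proof}
(1) Otherwise a representation on $P-x$ extends to $P$ by $w(x)=0$.

(2) Assume $f(Y)=n$ and put $r=|Y|$. Take $x\in C$ and a representation on $P-x$. Apply Lemma~\ref{lem:median} to $C-x$ and $r$, and give $x$ the same weight as the rest of $C$. By symmetry the resulting $\bar w$ passes all $X\subseteq P$ with $|X\cap C|\le r$. In particular $\bar w(Y)\ge n$. So every other $X$ has $f(X)=n\le\bar w(X)$, and $\bar w$ represents $f$, a contradiction.

(3) Assume $|P|>(n+1)^3$, so that all minors with at most $(n+1)^3$ points are representable. For $s\in S$, a minimal $X$ with $f(X)\ge s$ has at most $n$ points. Otherwise split it into $n+1$ non-empty parts and represent this minor. Each part has positive weight, so $n$ parts already reach $s$, against minimality. It follows that witnesses of both kinds can be shrunk to fewer than $n$ points.

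Suppose that there are $n+1$ pairwise inequivalent points. Together with their witnesses they occupy at most $(n+1)n+\binom{n+1}2(n-1)\le(n+1)^3$ points. A representation of this restriction gives them distinct weights in $\{1,\dots,n\}$, which is impossible. So there are at most $n$ classes, and one has at least $2n$ points. Take a set $Y$ of $n$ points in it, and represent the restriction to $Y$ and its witnesses from (1). The points of $Y$ get positive weights, so $f(Y)=n$, against (2).
\end{proof}

The completeness argument below is the usual finite model construction for axioms without nested modalities, cf.~\cite{lewis,schroeder}.

\begin{thm}\label{thm:bridge}\leavevmode
\begin{itemize}
\item[(1)] Every axiomatization of $\GrK_S$ has an axiom of width at least $h(S)$. If further sound rules are allowed, then some axiom or further rule has width at least $h(S)$.
\item[(2)] $\GrK_S$ has a finite axiomatization whose axioms have modal depth $1$, width at most $h(S)$ and length $O(n^7h(S))$.
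\end{itemize}
\end{thm}

\begin{proof}
Let $T$ be an obstruction for a table $f$ on $P=\{1,\dots,l\}$. Put $\pi_j=p_j\land\bigwedge_{i<j}\neg p_i$ and $\pi_X=\bigvee_{j\in X}\pi_j$, and define
\[
\chi_{f,T}\ =\ \neg\bigwedge_{X\in T}\Big(\bigwedge_{s\le f(X)}\D_s\pi_X\ \land\bigwedge_{s>f(X)}\neg\D_s\pi_X\Big),
\]
where $s$ ranges over $S$. This formula belongs to $\GrK_S$: at a state refuting it, the numbers of $\pi_j$-successors, truncated at $n$, would form a weighting that passes $T$.

(1) Choose $f$ whose smallest obstruction $T$ has size $h(S)$. Let $\mathbb F$ be the monotonic neighbourhood frame on $P$ with $\nu_s(x)=\{X\mid f(X)\ge s\}$ for all $x$. It refutes $\chi_{f,T}$ under $V(p_j)=\{j\}$.

Let $\varphi$ have width less than $h(S)$ and let $V$ be any valuation on $\mathbb F$. Some weighting $w$ passes the truth sets of all arguments of modalities in $\varphi$. Put $\sigma(x,y)=w(y)$. By induction, every subformula of $\varphi$ has the same truth set in $(\mathbb F,V)$ and in the graded model $(P,\sigma,V)$. Hence all members of $\GrK_S$ of width less than $h(S)$ are valid in $\mathbb F$. In the same way, a sound rule of width less than $h(S)$ preserves truth everywhere in each model on $\mathbb F$, so its instances preserve validity in $\mathbb F$. Such axioms and rules cannot derive $\chi_{f,T}$.

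(2) Let $\Delta$ consist of $\neg\D_s\bot$ for $s\in S$, of $\D_tp\to\D_sp$ for $s<t$ in $S$, and of one formula $\chi_{f,T}$ with $|T|\le h(S)$ for each critical table $f$ on a set $\{1,\dots,l\}$. By Lemma~\ref{lem:critical}(3), $\Delta$ is finite and satisfies the bounds. Clearly $\Lambda=\mathbf M_S+\Delta\subseteq\GrK_S$.

Let $\varphi\notin\Lambda$. Let $W$ be the finite set of $\Lambda$-consistent conjunctions that choose one of $\psi,\neg\psi$ for each subformula $\psi$ of $\varphi$. Its members are provably exclusive, and each $\psi$ is provably equivalent to the disjunction of those that choose it. For $x\in W$ take a maximal consistent set $\Gamma_x\ni x$. By $(RM_s)$ and the first two kinds of axioms, there is a table $f_x$ on $W$ with
\[
f_x(X)\ge s\quad\text{iff}\quad\D_s\textstyle\bigvee X\in\Gamma_x\qquad(s\in S).
\]
If $B_1,\dots,B_l$ defined a critical minor of $f_x$, then $\Gamma_x$ would contain the negation of the instance $p_j:=\bigvee B_j$ of its axiom. So some $w_x$ represents $f_x$. Put $\sigma(x,y)=w_x(y)$ and $V(p)=\{x\mid p\in\Gamma_x\}$. By induction, a subformula of $\varphi$ holds at $x$ in $(W,\sigma,V)$ iff $x$ chooses it. Some $x$ chooses $\neg\varphi$, so $\varphi\notin\GrK_S$.
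\end{proof}

\section{Single-grade logics need long axioms}\label{sec:lower}

As in \cite{pt}, we compare $\D_n$ with another single grade $\D_k$. For a suitable $k$ just above $\sqrt n$, imitating $\D_k$ by $\D_n$ would require each successor to have a weight strictly between two consecutive integers. We round these weights at random, in the manner of randomized rounding \cite{rt}. Any given set is then very unlikely to detect the difference.

\begin{thm}\label{thm:single}
$h(\{n\})\ge2^{\sqrt n-O(n^{1/4}\log n)}$. If $n$ is a square, then $h(\{n\})\ge2^{\sqrt n}$.
\end{thm}

\begin{proof}
Put $a=\lceil\sqrt n\,\rceil$ and let $j\ge1$ be least with $a^2-j^2<n$. Put $k=a+j$ and $b=a-j\ge0$. Then
\begin{equation}\label{eq:kb}
kb\ <\ n\ \le\ (k-1)(b+1)\ =\ kb+2j-1.
\end{equation}
On $2k-1$ points, let $f(X)=n$ if $|X|\ge k$ and $f(X)=0$ otherwise. If $f$ were representable, Lemma~\ref{lem:median} would give an integer $\mu$ with $(k-1)\mu<n\le k\mu$. By \eqref{eq:kb} we would have $b<\mu<b+1$. So $f$ is not representable.

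Give each point weight $b$ or $b+1$, independently and with equal probabilities. Suppose that this weighting fails to pass a given set $X$. If $|X|\ge k$, then by \eqref{eq:kb} at most $2j-2$ points of a fixed $k$-element subset of $X$ have weight $b+1$. If $|X|<k$, then at most $2j-2$ points of a fixed $(k-1)$-element superset of $X$ have weight $b$. In both cases the probability is at most
\[
2^{-(k-1)}\sum_{i\le2j-2}\binom{k-1}{i}\ \le\ 2^{-(k-1)}k^{2j-2}.
\]
Hence every obstruction has at least $2^{k-1}/k^{2j-2}$ members. Finally, $\sqrt n\le k-1<2a$ and $(j-1)^2\le a^2-n<2a$. If $n$ is a square, then $j=1$.
\end{proof}

\section{The exponent $\sqrt n$ is optimal}\label{sec:upper}

In this section we prove the following bound. It shows that, up to a constant in the exponent, a single grade is the worst case.

\begin{thm}\label{thm:upper}
$h(S)\le n^{O(1)}e^{13\sqrt n}$ for every $S$ with $\max S=n$.
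\end{thm}

The theorem follows from Lemmas~\ref{lem:order} and~\ref{lem:count} below. Sorting the classes and then searching near the boundary of a threshold function is also the strategy of \cite{aab}. The square root comes from Lemma~\ref{lem:count}: when the search radius is large, there are few sets to search.

Fix a critical table $f$ on $P$. Recall that $|P|\le(n+1)^3$.

\begin{lem}\label{lem:order}
There is a family $T_0$ of size $n^{O(1)}$ such that either $T_0$ is an obstruction, or the classes can be listed as $C_1,\dots,C_t$, with $t\le n$, so that every $w$ passing $T_0$ satisfies:
\begin{itemize}
\item[(1)] $1\le w(x)$ for all $x$, and $w(x)<w(y)$ whenever $x\in C_i$, $y\in C_j$ and $i<j$;
\item[(2)] $w(C_i)\le3n$ for all $i$.
\end{itemize}
\end{lem}

\begin{proof}
For each $x$, put in $T_0$ a pair $Z,Z+x$ from Lemma~\ref{lem:critical}(1). For each $x\prec y$, put in $Z+x$ and $Z+y$ for a witness $Z$. Split each class $C$ into two parts of size $\lfloor|C|/2\rfloor$ and at most one further point, and put in the two parts.

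Any two points in different classes are related by $\prec$ in some direction, and by symmetry this depends only on their classes. If some weighting passes $T_0$, then $\prec$ has no cycle, so it orders the classes linearly. This gives (1), and hence $t\le n$. Item (2) follows from Lemma~\ref{lem:critical}(2).
\end{proof}

Assume that $T_0$ is not an obstruction. The \emph{rank} of $X$ is $\sum_i i\,|X\cap C_i|$. It is at most $w(X)$ whenever $w$ passes $T_0$. We may assume that every $X$ with $f(X)<n$ has rank less than $n$, since otherwise $T_0\cup\{X\}$ is an obstruction.

Let $s\in S$. A set is \emph{$s$-minimal} if its $f$-value is at least $s$, but drops below $s$ whenever we delete a point or exchange a point for an outside point of a lower class. It is \emph{$s$-maximal} if its $f$-value is below $s$, but reaches $s$ whenever we add a point or exchange a point for an outside point of a higher class. These properties depend only on the profile. An \emph{extremal pair} consists of a grade $s$ and an $s$-minimal or $s$-maximal profile.

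Such profiles have rank less than $2n$. A profile of rank $l$ is a partition of the integer $l$, and $l$ has at most $e^{\pi\sqrt{2l/3}}$ partitions \cite[Theorem 14.5]{apostol}. So there are at most $2n^2e^{4\sqrt n}$ extremal pairs.

For each extremal pair fix a set with its profile. The sets with this profile at distance at most $4$ from the fixed set are the \emph{bases} of the pair. There are $n^{O(1)}$ of them. Let $T_1$ consist of $T_0$ and all sets at distance at most $2$ from a base. For $w$ passing $T_1$, define the \emph{slack} of $w$ at the pair by
\[
\delta=\min_B\,(w(B)-s+1)\ \text{ in the $s$-minimal case},\qquad
\delta=\min_B\,(s-w(B))\ \text{ in the $s$-maximal case},
\]
where $B$ ranges over the bases. It is a positive integer.

\begin{lem}\label{lem:count}
Let $w$ pass $T_1$ and have slack $\delta$ at an extremal pair, and let $B$ be a base of this pair. Then at most $e^{9\sqrt n}$ sets with the profile of $B$ lie at distance at most $2\delta$ from $B$.
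\end{lem}

\begin{proof}
Let $D_1,\dots,D_l$ be the classes that meet both $B$ and its complement, in increasing order. We claim that $w(x)\ge j\delta$ for $x\in D_j$.

Consider the $s$-minimal case. If $x\in D_1$, some base $B'$ contains $x$. Since $w(B'-x)<s$, we get $w(x)\ge\delta$. If $x\in D_{j+1}$ and $y\in D_j$, some base $B'$ contains $x$ and omits $y$. Since $w(B'-x+y)<s$, we get $w(x)\ge w(y)+\delta$. In the $s$-maximal case take bases that omit $x$ (and contain $y$), and use $w(B'+x)\ge s$ and $w(B'-y+x)\ge s$. The claim follows.

We have $w(B)<2n$, because $B$ or some $B-x$ has weight less than $s$. By the claim and Lemma~\ref{lem:order}(2),
\[
|D_j|\le3n/\delta\qquad\text{and}\qquad\textstyle\sum_j j\,|B\cap D_j|\le2n/\delta.
\]
Let $X$ be one of the sets to be counted, and put $Z=B\sd X$. Then $Z\subseteq\bigcup_jD_j$ and $|Z|\le2\delta$. Also $|Z\cap D_j|\le2|B\cap D_j|$, so $\sum_jj\,|Z\cap D_j|\le4n/\delta$.

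Put $u=\delta/\sqrt n$ and $z=\min(1,u^2)$. Since $\sum_{j\ge1}e^{-uj}\le1/u$,
\[
\sum_{Z\subseteq\bigcup_jD_j}z^{|Z|}e^{-u\sum_jj|Z\cap D_j|}
=\prod_j(1+ze^{-uj})^{|D_j|}
\le\exp\Big(\frac{3n}{\delta}\cdot\frac zu\Big)\le e^{3\sqrt n}.
\]
Each $Z$ that we count contributes at least $z^{2\delta}e^{-4\sqrt n}$ to this sum. If $u\ge1$, then $z^{2\delta}=1$. If $u<1$, then $z^{2\delta}=\exp(-4\sqrt n\,u\ln(1/u))\ge e^{-2\sqrt n}$. The bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that some weighting passes $T_1$. For each extremal pair take the largest slack of such a weighting, and for each base add to $T_1$ the sets counted in Lemma~\ref{lem:count}. The resulting family $T_2$ has size at most $n^{O(1)}e^{13\sqrt n}$. We show that it is an obstruction.

Assume that $w$ passes $T_2$. As $w$ does not represent $f$, there are $X$ and $s\in S$ with $w(X)<s\le f(X)$ or $f(X)<s\le w(X)$. In the first case choose such an $X$ of least rank. Deletions and downward exchanges lower both rank and weight, so $X$ is $s$-minimal. Let $\delta$ be the slack of $w$ at this pair, and let $B$ be a base with $w(B)=s-1+\delta$. Lemma~\ref{lem:exchange} gives $X'\in T_2$ with $w(X')<s\le f(X')$, a contradiction.

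In the second case choose $X$ of greatest rank. It is $s$-maximal. Starting from a base with $w(B)=s-\delta$, Lemma~\ref{lem:exchange} gives $X'\in T_2$ with $f(X')<s\le w(X')$, again a contradiction.
\end{proof}

Theorems~\ref{thm:bridge}, \ref{thm:single} and~\ref{thm:upper} together give:

\begin{cor}
The least possible length of the longest axiom in an axiomatization of $\GrK_{\{n\}}$ is $2^{\Theta(\sqrt n)}$. The same holds for width.
\end{cor}

\section{Auxiliary grades}\label{sec:aux}

We now ask how far the axioms can be shortened by adding grades below $n$. One might expect a few well-chosen grades, such as the powers of two, to support short axioms for binary arithmetic. We show that no sparse choice does so, and then that our bound is nearly attained.

\subsection{Sparse sets of grades need long axioms}

\begin{thm}\label{thm:sparse}
There is a constant $c>0$ such that every $S$ with $\max S=n$ and $|S|=m$ satisfies $h(S)\ge\exp(c\sqrt{n/m}\,/\log^2n)$.
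\end{thm}

We again use a block of points whose weight $\beta$ is forced to be fractional. This time $O(\log n)$ heavy points do the forcing. That leaves us free to choose $\beta$ so that all sums affected by rounding stay away from $S$.

Let $\varepsilon\le1/20$ be a small positive constant, to be fixed in Lemma~\ref{lem:margin}, and put
\[
k=\lfloor\varepsilon\sqrt{n/m}\,/\log^2n\rfloor,\qquad L=\lceil\log n\rceil,\qquad q=n/5.
\]
Since $h(S)\ge2$, we may assume $k\ge200$. Note that $k^2\le n/400$ and $km\le n/20$. Descend through $S$ from $n$, in steps shorter than $k$, for as long as possible. We reach a grade $s_0\ge0.95n$ with $S\cap(s_0-k,s_0)=\emptyset$.

For a real $z\in[q,2q)$, let $z'$ be the real in $[q,2q)$ congruent to $-2z$ modulo $q$. Then $2z+z'$ is a multiple of $q$ in $[3q,6q)$, so
\begin{equation}\label{eq:step}
2z+z'+jq=n\qquad\text{for some }j\in\{0,1,2\}.
\end{equation}
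For a real $\beta$ in $I=[0.65n/k,\ 0.7n/k]$, define numbers in $[q,2q)$ by
\[
x_0=n-k\beta+k/8,\qquad y_0=s_0-k\beta-k/8,\qquad x_{l+1}=x_l',\qquad y_{l+1}=y_l'\qquad(l<L).
\]
The set $P$ consists of the following disjoint blocks, with real weights $v$.
\begin{itemize}
\item A block of $2k-1$ \emph{light} points, each of weight $\beta$.
\item For each of the $2L+2$ terms $z$ of the two sequences, blocks $z^+$ and $z^-$ of nine points each. Their points have weights $\lceil z\rceil+3$ and $\lfloor z\rfloor-3$, respectively.
\item Blocks $q^+$ and $q^-$ of nine points each, with weights $\lceil q\rceil$ and $\lceil q\rceil-1$.
\end{itemize}
Points that are not light are \emph{heavy}. The weight of a heavy point is within $4$ of its \emph{nominal value} $z$ or $q$. Blocks are indexed by positions in the sequences, so $P$ does not depend on $\beta$. Define the table $f(X)=\fl{v(X)}$.

\begin{lem}\label{lem:margin}
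If $\varepsilon$ is small enough, there is a $\beta\in I$, at distance at least $1/4$ from the integers, such that $|v(X)-s|\ge k/10$ for all $s\in S$ and all $X$ containing a light point.
\end{lem}

\begin{proof}
Choose $\beta$ uniformly in $I$. As $I$ has length at least $1$, the first requirement holds with probability at least $1/4$. If $X$ has a light point and at least five heavy points, then $v(X)\ge n-20+\beta>n+k/10$.

So let $X$ have $i$ light points, $1\le i<2k$, and at most four heavy points. There are $O(L^4)$ choices for the multiset of their blocks, and $v(X)$ depends only on this multiset, $i$ and $\beta$. Let $\eta$ be the sum of the contributions of the heavy points of $X$, where a point of $x_l^\pm$ or $y_l^\pm$ contributes $(-2)^l$ and a point of $q^\pm$ contributes $0$. Put $d=i-k\eta$. Replacing heavy weights by nominal values changes $v(X)$ by at most $16$. The result is congruent modulo $q$ to $d\beta+\gamma$, with $\gamma$ independent of $\beta$.

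Suppose $d=0$. Then $i=k$ and $\eta=1$. Since $\eta$ is odd, $X$ contains a point of $x_0^\pm$ or $y_0^\pm$. If this is its only heavy point, then $v(X)$ is within $4$ of $n+k/8$ or $s_0-k/8$. By the choice of $s_0$, its distance from $S$ is at least $k/8-4\ge k/10$. If there is another heavy point, then $v(X)\ge s_0-k/8+q-8>n+k/10$.

Suppose $d\ne0$, and fix $s\in S$. If $|v(X)-s|<k/10$, then $d\beta$ lies in a fixed arc of length $k$ modulo $q$. Since $d\beta$ is uniform on an interval of length $\lambda=|d|n/(20k)$, this has probability at most
\[
\Big(\frac\lambda q+1\Big)\frac k\lambda\ =\ \frac{5k}n+\frac{20k^2}{|d|\,n}.
\]
If $\eta\notin\{0,1,2\}$, then $|d|>k$, and the sum of these bounds over $i$ is $O(k^2/n)$. If $\eta\in\{0,1,2\}$, the sum is $O(k^2\log k/n)$. Only $O(L^3)$ multisets are of the latter kind, because $\eta$ and all members but one leave at most four choices for the last member.

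The probability that the second requirement fails is therefore $O(mk^2(L^4+L^3\log k)/n)=O(\varepsilon^2)$. This is less than $1/4$ for a small absolute constant $\varepsilon$.
\end{proof}

\begin{lem}\label{lem:nonrep}
For this $\beta$, the table $f$ is not representable.
\end{lem}

\begin{proof}
Assume that $f$ has a representation. Write $\mu(A)$ for its median on a heavy block $A$, and $\mu_0$ for its median on the light block. By Lemma~\ref{lem:median}, these medians form a weighting that passes every set with at most $k$ light points and at most five points of each heavy block. Five points of $q^-$, and five points of $q^+$, show that $\mu(q^-)<q\le\mu(q^+)$.

Let $z,z'$ be consecutive terms, with $j$ as in \eqref{eq:step}. Two points of $z^+$, one of $z'^-$ and $j$ of $q^-$ have $v$-weight at least $n+6-4-2=n$. With all signs reversed the $v$-weight is less than $n$. Hence
\[
2\mu(z^+)+\mu(z'^-)+jq\ \ge\ n\ >\ 2\mu(z^-)+\mu(z'^+)+jq.
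\]
Put $E(z)=\max(z-\mu(z^+),\ \mu(z^-)-z)$. Subtracting \eqref{eq:step} gives $E(z)\le E(z')/2$. Since $E(x_L),E(y_L)\le n\le2^L$, we obtain $\mu(x_0^-)\le x_0+1$ and $\mu(y_0^+)\ge y_0-1$.

Now take $k$ light points. With a point of $x_0^-$ they have $v$-weight at least $n$, and with a point of $y_0^+$ less than $s_0$. Therefore
\[
k\beta-k/8-1\ =\ n-x_0-1\ \le\ k\mu_0\ <\ s_0-y_0+1\ =\ k\beta+k/8+1.
\]
So the integer $\mu_0$ is within $1/8+1/k<1/4$ of $\beta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Keep the heavy weights, which are integers. Round each light weight independently to $\lfloor\beta\rfloor$ or $\lceil\beta\rceil$, with mean $\beta$. The resulting weighting passes every set without light points. By Lemma~\ref{lem:margin} and Hoeffding's inequality, it fails on any other given set with probability at most $2e^{-k/100}$. So every obstruction for $f$ has at least $e^{k/100}/2\ge e^{k/200}$ members. By Lemma~\ref{lem:nonrep}, $h(S)\ge e^{k/200}$.
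\end{proof}

\subsection{The lower bound is nearly attained}

\begin{thm}\label{thm:choice}
For all $n\ge2$ and $1\le m\le n$ there is an $S$ with $\max S=n$, $|S|\le m$ and $h(S)\le\exp(O(\sqrt{n/m}\,\log^{3/2}n))$.
\end{thm}

We need a small set of grades that subset sums cannot avoid. The growth step in the next proof follows the method of Erd\H os and Heilbronn \cite{eh}.

\begin{lem}\label{lem:hit}
For each integer $1\le r\le\sqrt n$ there is an $H\subseteq\{1,\dots,n\}$ of size $O((n/r^2)\log n)$ with the following property. Let $y\ge1$ and $a_1,\dots,a_{8r}\in[r,n/r]$ be integers with $y+2r-1+\sum_ja_j\le n$. Then $y+i+\sum_{j\in J}a_j\in H$ for some $0\le i<2r$ and $J\subseteq\{1,\dots,8r\}$.
\end{lem}

\begin{proof}
If $r<4$, take $H=\{1,\dots,n\}$. Otherwise take a prime $p\in(n,2n]$ and put $\ell=\lceil16p/r^2\rceil\le p$. For $\lambda\in\mathbb Z_p$ and an integer $a\in[r,n/r]$, define subsets of $\mathbb Z_p$ by
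\[
A_\lambda=\{u\lambda\mid0\le u<\ell\},\qquad Q_a=\{i+ja\mid0\le i,j<r\}.
\]
Then $|Q_a|=r^2$. In this proof $+$ denotes addition of sets in $\mathbb Z_p$. Say that $\lambda$ \emph{suits} $a$ if $|A_\lambda+Q_a|\ge3p/4$.

Fix $a$ and choose $\lambda$ uniformly. There are $K=r^2\ell\ge16p$ pairs $(u,b)$ with $0\le u<\ell$ and $b\in Q_a$. Let $\rho(x)$ count those with $u\lambda+b=x$. Two different pairs give the same element with probability at most $1/p$, so
\[
\mathbb E\sum_x(\rho(x)-K/p)^2=\mathbb E\sum_x\rho(x)^2-K^2/p\le K.
\]
The expected number of $x$ with $\rho(x)=0$ is thus at most $p^2/K\le p/16$. By Markov's inequality, $\lambda$ suits $a$ with probability at least $3/4$.

Draw a list of $\lceil8\ln n\rceil+1$ independent values $\lambda$. By Hoeffding's inequality, the probability that fewer than half of them suit a given $a$ is less than $1/n$. So we can fix a list in which every $a$ is suited by at least half the entries. Let $H$ consist of the $s\in\{1,\dots,n\}$ with $-s\in A_\lambda+A_\lambda$ for some entry $\lambda$. Since $|A_\lambda+A_\lambda|<2\ell$, it has the required size.

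Given $a_1,\dots,a_{8r}$, some entry $\lambda$ suits $4r$ of them. Divide these into two groups of $2r$. For one group, start with $U=A_\lambda+\{0,\dots,r-1\}$, and replace $U$ by $U\cup(U+a)$ for each $a$ in the group in turn. At every step
\[
3p/4\ \le\ \Big|\bigcup_{j<r}(U+ja)\Big|\ \le\ |U|+r\,|(U+a)\setminus U|.
\]
So $U$ gains at least $p/(4r)$ elements as long as $|U|\le p/2$, and in the end $|U|>p/2$. The other group gives a set $U'$ with $|U'|>p/2$, whence $U+U'=\mathbb Z_p$. Writing $-y$ as an element of $U+U'$, we find $0\le i<2r$ and $J$ with $-(y+i+\sum_{j\in J}a_j)\in A_\lambda+A_\lambda$. The integer in brackets lies in $\{1,\dots,n\}$, and hence in $H$.
\end{proof}

\begin{lem}\label{lem:good}
Let $r\le\sqrt n$ be a power of two. Let $S$ consist of $n$, the powers of two $1,2,4,\dots$ up to $n$, and the set $H$ of Lemma~\ref{lem:hit}. Then $h(S)\le n^{O(r)}$.
\end{lem}

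\begin{proof}
Let $f$ be critical. Let $T$ consist of the family $T_0$ of Lemma~\ref{lem:order} and all sets with at most $10r$ points. We may assume that some weighting passes $T$. Every such weighting has $f(\{x\})\le w(x)<2f(\{x\})$ for all $x$.

Call $x$ \emph{small} if $f(\{x\})<r$, \emph{medium} if $r\le f(\{x\})\le n/(20r)$, and \emph{large} otherwise. If $w$ passes $T$, then small points have weight less than $r$, medium points have weight in $[r,n/(10r)]$, and large points have weight greater than $n/(20r)$.

\smallskip
\emph{Medium points.} Let $w$ and $w'$ pass $T$, and suppose that $w>w'$ on $10r$ medium points. Let $Y$ consist of $2r$ of them. Apply Lemma~\ref{lem:hit} to $y=w'(Y)+1$ and the $w'$-weights of the other $8r$. Its hypothesis holds because $y+2r-1\le w(Y)$ and the $10r$ points have $w$-weight at most $n$. We obtain a set $J$ of the other points and a grade $s$ with
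\[
w'(Y\cup J)<s\le w'(Y\cup J)+2r\le w(Y\cup J).
\]
This is impossible, as $Y\cup J\in T$. So $w$ and $w'$ differ on fewer than $20r$ medium points. Consequently the weightings that pass $T$ have only $n^{O(r)}$ restrictions to the medium points.

For each pair $u,u'$ of these restrictions, $(u(M),u'(M))$ takes $n^{O(1)}$ values as $M$ ranges over sets of medium points. Select one $M$ for each value. (Choosing tests for all pairs of remaining candidates is an idea used in \cite{aab}.) Let $\mathcal B$ consist of all unions of a selected set with a set of fewer than $20r$ large points. Then $|\mathcal B|\le n^{O(r)}$.

\smallskip
\emph{Small points.} By Lemma~\ref{lem:order}, the small points form fewer than $r$ classes. So sets of small points have $n^{O(r)}$ profiles. Fix one set for each profile. Obtain $T'$ from $T$ by adding all $B\cup Z$, where $B\in\mathcal B$ and $Z$ is a set of small points at distance at most $2r$ from a fixed set. Then $|T'|\le n^{O(r)}$.

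We claim that a weighting $w$ passing $T'$ passes $B\cup Z$ for every $B\in\mathcal B$ and every set $Z$ of small points. Suppose $w(B\cup Z)<s\le f(B\cup Z)$ with $s\in S$, and take $Z$ minimal under inclusion. It is non-empty, since $B\in T'$. Deleting any point of $Z$ lowers the $f$-value below $s$, and the same holds for the fixed set $Z_0$ with the profile of $Z$. As $w$ passes $T'$, the number $\delta=w(B\cup Z_0)-s+1$ satisfies $1\le\delta<r$. Lemma~\ref{lem:exchange}, applied to $B\cup Z_0$ and $B\cup Z$, gives a member of $T'$ that $w$ does not pass.

If instead $f(B\cup Z)<s\le w(B\cup Z)$, take $Z$ maximal. It omits a small point, since the set of all small points is a fixed set. Adding any small point to $B\cup Z_0$ raises the $f$-value to at least $s$. So $\delta=s-w(B\cup Z_0)$ satisfies $1\le\delta<r$, and Lemma~\ref{lem:exchange} applies again. This proves the claim.

\smallskip
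\emph{The obstruction.} We may assume that some $w$ passes $T'$. It fails on some set $X$. We show that $T'\cup\{X\}$ is an obstruction. If $w'$ passes this family, then $\fl{w(X)}\ne\fl{w'(X)}$, so $X$ has fewer than $20r$ large points. Replace its medium part by a selected set with the same $w$-weight and the same $w'$-weight. By the claim, both weightings pass the resulting set. Hence $\fl{w(X)}=\fl{w'(X)}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:choice}]
The set $S$ in Lemma~\ref{lem:good} has at most $C_0(n/r^2)\log n$ elements, for a constant $C_0\ge1$. Let $r$ be the least power of two with $r^2\ge C_0(n/m)\log n$. If $r\le\sqrt n$, then this set has at most $m$ elements, and $h(S)\le n^{O(r)}$. If $r>\sqrt n$, then $S=\{n\}$ satisfies the same bound by Theorem~\ref{thm:upper}. Finally, $r\log n=O(\sqrt{n/m}\,\log^{3/2}n)$.
\end{proof}

Combining Theorems~\ref{thm:sparse} and~\ref{thm:choice} with Theorem~\ref{thm:bridge}, we get the following. Here the implicit constants may depend on the given sequences.

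\begin{cor}\leavevmode
\begin{itemize}
\item[(1)] If $\max S_n=n$ and the logics $\GrK_{S_n}$ have axiomatizations by axioms of length $n^{O(1)}$, then $|S_n|=\Omega(n/\log^6n)$.
\item[(2)] Let $1\le m_n\le n$. There are sets $S_n$ with $\max S_n=n$ and $|S_n|\le m_n$ whose logics have axiomatizations by axioms of length $\exp(\log^{O(1)}n)$ iff $m_n\ge n/\log^{O(1)}n$ for all large $n$.
\end{itemize}
\end{cor}

\section{Conclusion}

We showed that the single-grade axiomatization asked for in \cite{chen} requires an axiom of length $2^{\Omega(\sqrt n)}$, and that axioms of length $2^{O(\sqrt n)}$ suffice. With $m$ well-chosen grades up to $n$ the exponent becomes $\sqrt{n/m}$, up to powers of $\log n$. The lower bounds come from finite monotonic neighbourhood frames that validate every law of counting of small width but refute a wider one.

Several questions remain open.

(1) Does $\log h(\{n\})/\sqrt n$ converge, and is the constant $1$ of Theorem~\ref{thm:single} its limit?

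(2) Can the logarithmic factors in the exponents of Theorems~\ref{thm:sparse} and~\ref{thm:choice} be removed?

(3) Our lower bounds apply to the total length of an axiomatization, but our upper bounds do not. Does $\GrK_{\{n\}}$ have an axiomatization of total length $2^{O(\sqrt n)}$?

\begin{thebibliography}{99}

\bibitem{aab} H. Abasi, A. Z. Abdi and N. H. Bshouty. Learning Boolean halfspaces with small weights from membership queries. arXiv:1405.1535, 2014.

\bibitem{apostol} T. M. Apostol. \emph{Introduction to Analytic Number Theory}. Springer, 1976.

\bibitem{chen} J. Chen, H. van Ditmarsch, G. Greco and A. Tzimoulis. Neighbourhood semantics for graded modal logic. \emph{Bulletin of the Section of Logic} 50(3):373--395, 2021.

\bibitem{decaro} F. De Caro. Graded modalities, II (canonical models). \emph{Studia Logica} 47:1--10, 1988.

\bibitem{doignon} J.-P. Doignon. Convexity in cristallographical lattices. \emph{Journal of Geometry} 3:71--85, 1973.

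\bibitem{eh} P. Erd\H os and H. Heilbronn. On the addition of residue classes mod $p$. \emph{Acta Arithmetica} 9:149--159, 1964.

\bibitem{fine} K. Fine. In so many possible worlds. \emph{Notre Dame Journal of Formal Logic} 13:516--520, 1972.

\bibitem{heg} T. Heged\H us. Generalized teaching dimensions and the query complexity of learning. In \emph{Proceedings of COLT}, 1995.

\bibitem{hprw} L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan and D. Wilkins. How many queries are needed to learn? \emph{Journal of the ACM} 43:840--862, 1996.

\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58:13--30, 1963.

\bibitem{lewis} D. Lewis. Intensional logics without iterative axioms. \emph{Journal of Philosophical Logic} 3:457--466, 1974.

\bibitem{pt} M. Panettiere and A. Tzimoulis. Graded modal logic with a single modality. In \emph{Advances in Modal Logic} 14, College Publications, 2022.

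\bibitem{rt} P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica} 7:365--374, 1987.

\bibitem{schroeder} L. Schr\"oder. A finite model construction for coalgebraic modal logic. \emph{Journal of Logic and Algebraic Programming} 73:97--110, 2007.

\bibitem{tz} A. D. Taylor and W. S. Zwicker. \emph{Simple Games: Desirability Relations, Trading, Pseudoweightings}. Princeton University Press, 1999.

\end{thebibliography}
\end{document}
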